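# Ambient Denoisers Are Enough: Dimension-Free Sampling Below the Data Noise Level under Bounded Posterior Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on noisy data yields denoisers for every noise level above that of the data. To go below this level, existing diffusion methods train further, with a consistency loss or by repeatedly relabeling the data. We prove that for a large class of distributions no further training is needed. Suppose that the posterior covariance is bounded by $K$ at noise variances up to twice that of the data, as it is for every log-concave law, and that the learned denoiser is $M$-Lipschitz. We construct a sampler that turns a noisy sample in $\mathbb R^d$ into a clean one, to Wasserstein error $\varepsilon\sqrt d$, and calls the denoiser only above the noise level of the data. The number of calls and the tolerated excess training loss per coordinate depend on $K$, $M$ and $\varepsilon$, **and not on the dimension**. The result extends to mixtures of $e^{o(d)}$ such laws, and it gives a dimension-free sample bound for finite model classes that contain an accurate denoiser. It is false if the covariance assumption is simply dropped. Our constants are very large, so the contribution is theoretical.

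## 1 Introduction

In many imaging problems every available sample is noisy. Noise is also added on purpose, to keep a model from memorizing its training set. In both cases one wants to generate from the clean distribution.

Daras, Dimakis and Daskalakis (2024) split this task in two. Above the noise level of the data, their Ambient Denoising Score Matching objective learns the optimal denoisers by least squares. Below it there are no regression targets, and they add a consistency loss. They prove that an exact minimizer is correct when the implied score is constrained to be a gradient field.

A trained network is not an exact minimizer. One can hope that its excess loss per pixel is a small constant, but its total squared error is then proportional to $d$. Since deconvolution is ill-posed, it is unclear whether such a network holds usable information about lower noise levels, and whether a tractable procedure can extract it.

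We show that it does, and that a fixed sampler extracts it. Our contributions are the following.

i. **A sampler that needs no training below the data noise level.** Assume bounded posterior covariance at low noise and a Lipschitz network with small excess ambient loss per coordinate. A dimension-free number of network calls then samples the clean posterior, and hence the clean distribution, to any fixed accuracy per coordinate (Theorem 3.2). The network need not be consistent, conservative or differentiable.

ii. **Multimodal data.** The covariance bound is needed only conditionally on a latent label, provided the label adds little information at the noise level of the data. This covers any mixture of $e^{o(d)}$ log-concave laws. The sampler never sees the label.

iii. **A dimension-free sample bound.** Let $\mathcal H$ be a finite class of Lipschitz denoisers with bounded residuals that contains an accurate one. Under the same covariance assumption, $O(\log|\mathcal H|)$ noisy samples suffice at fixed accuracy and confidence (Corollary 4.1).

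iv. **Limits.** Without a structural assumption no sampler has this guarantee. Even for log-concave data, the training error is amplified by at least $\exp(\Omega(\varepsilon^{-2/3}))$ (Proposition 4.2).

## 2 Background and Related Work

Let $X_0\sim p_0$ have finite second moment in $\mathbb R^d$. Let $X_t$ be $X_0$ plus an independent standard Brownian motion at time $t$, and let $p_t$ be its law. We choose units in which the noise in the data has variance one, so the data follow $p_1$.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|$ for the $L^2$ norm. The $j$-th Hermite tensor is $\mathrm{He}_j(z)=\nabla_\xi^j e^{\xi\cdot z-|\xi|^2/2}|_{\xi=0}$.

### 2.1 Background on ambient denoisers

The optimal denoiser is $h(x,t)=\mathbb E[X_0\mid X_t=x]$. On the levels $t\in(1,2]$, the ambient objective is

$$J(\hat h)=\int_1^2\mathbb E\Big|\frac{t-1}{t}\hat h(X_t,t)+\frac1tX_t-X_1\Big|^2dt .$$

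It involves only noisy data. The double Tweedie identity of Daras et al. (2024) gives

$$J(\hat h)-J(h)=\int_1^2\Big(\frac{t-1}{t}\Big)^2\,\mathbb E|\hat h(X_t,t)-h(X_t,t)|^2\,dt. \tag{2.1}$$

We use two more standard identities. If $\kappa_r$ is the $r$-th cumulant tensor of $X_0$ given $X_t=x$, then

$$\nabla^jh(x,t)=t^{-j}\kappa_{j+1},\qquad \partial_th=\tfrac12\Delta h+\tfrac1t(\nabla h)(h-x). \tag{2.2}$$

The first holds because the posteriors form an exponential family. The second follows from the heat equation, and is the differential form of consistency (Daras et al., 2023).

### 2.2 Prior work on going below the noise level of the data

One can stop sampling at $t=1$ and return the posterior mean (Kawar et al., 2023), which discards the posterior variance. The guarantees for consistency training concern exact minimizers, both for Gaussian noise (Daras et al., 2024) and for other noise laws (Kruse et al., 2026).

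Iterative methods alternate between restoring the data and retraining (Lu et al., 2025; Hosseintabar et al., 2025; Modi et al., 2025). The last two works obtain relative entropy rates for the clean law in terms of a condition number that compares clean and noisy relative entropy.

Derivatives of a denoiser have been used to compute posterior moments (Meng et al., 2021; Manor and Michaeli, 2024) and to correct a distribution to high order in a small noise level (Liang, 2025). We sample the whole posterior, at a noise level that need not be small.

### 2.3 Prior work on moments in high dimension

The closest theoretical work is by Baliga (2026). For laws with bounded curvature and bounded posterior covariance at all noise levels, it proves a dimension-free comparison of relative entropies along the heat flow. It deduces that moments of a fixed degree $m$ determine the law to a fixed accuracy per coordinate. Learning that entire class takes $\binom{d+m}{m}^{\Theta(1)}$ samples, and the paper also treats noisy samples.

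Our result is a reduction to learning a denoiser. It never forms a moment tensor, and its work outside the network is linear in $d$. It needs neither a curvature bound nor an assumption at high noise.

## 3 Method

### 3.1 The main theorem

**Assumption 3.1 (Bounded posterior covariance at low noise).** There is a label $\Theta$, with $(X_0,\Theta)$ independent of the noise, such that for almost every value $\theta$,

$$\operatorname{Cov}(X_0\mid X_t=x,\Theta=\theta)\preceq KI\qquad\text{for all }x\in\mathbb R^d,\ t\in(0,2].$$

With a constant label, this says that $h(\cdot,t)$ is $K/t$-Lipschitz. It then holds in the following cases:

- every log-concave law, with $K=2$, by the Brascamp–Lieb inequality;
- every density $e^{-V}$ with $\nabla^2V\succeq-I/4$, with $K=4$, for the same reason;
- independent blocks of diameter at most $D$ in an unknown orthonormal basis, with $K=D^2$.

We measure the error per coordinate of a learned denoiser $\hat h$ by

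$$\mathcal E^2=\frac{J(\hat h)-J(h)+2\,\mathcal I}{d},\qquad \mathcal I=I(\Theta;X_1)-I(\Theta;X_2).$$

For a constant label, $\mathcal I=0$. For a discrete label, $\mathcal I\le H(\Theta\mid X_2)$. Thus $\mathcal I=o(d)$ for a mixture of $e^{o(d)}$ components. The same holds for any number of components if the label can be read from $X_2$.

A **program** is a finite list of instructions. Each instruction draws a standard Gaussian vector, forms a linear combination of earlier vectors, or applies $\hat h(\cdot,t)$ with $t\in(1,2]$ to an earlier vector. The scalar coefficients are bounded. They and the levels $t$ may depend on one variable $U\sim\mathrm{Unif}[1,2]$, drawn at the start. The same program runs in every dimension, with a fixed number of network calls and $O(d)$ other operations.

**Theorem 3.2 (Main Theorem).** *For all $K,M,\varepsilon>0$ there are a program $\mathcal A$ and a constant $B$, both depending only on $K,M,\varepsilon$, with the following property. Let $d\ge1$, let $p_0$ satisfy Assumption 3.1, and let $\hat h$ be measurable and $M$-Lipschitz in $x$ for every $t\in(1,2]$. Then*

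$$\Big(\mathbb E\,W_2^2\big(\mathrm{Law}(\mathcal A(X_1)\mid X_1),\ \mathrm{Law}(X_0\mid X_1)\big)\Big)^{1/2}\le(\varepsilon+B\mathcal E)\sqrt d. \tag{3.1}$$

*For an input $X$ with any law $q$,*

$$W_2\big(\mathrm{Law}(\mathcal A(X)),p_0\big)\le(\varepsilon+B\mathcal E)\sqrt d+B\,W_2(q,p_1). \tag{3.2}$$

The input can therefore be a fresh noisy sample, or the output of a sufficiently accurate diffusion sampler stopped at $t=1$. The proof has two steps, which we describe next. Full proofs are in Appendix A.

### 3.2 Writing a generator in terms of cumulants

Let $\mathcal T(K)$ consist of the laws $\nu$, in any dimension, that have all exponential moments and whose tilts

$$\nu^{\xi,u}(dy)\propto e^{\xi\cdot y-u|y|^2/2}\,\nu(dy),\qquad \xi\in\mathbb R^d,\ u\ge0,$$

all have covariance at most $KI$. This class is closed under tilting and translation. By Assumption 3.1, it contains $\mathrm{Law}(X_0\mid X_t=x,\Theta=\theta)$ for $t\le2$.

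A *tensor with $j$ slots* is a $j$-linear map $c:(\mathbb R^d)^j\to\mathbb R^d$. We also apply it to elements of $(\mathbb R^d)^{\otimes j}$. In particular, $\kappa_{j+1}$ is a tensor with $j$ slots. For $1\le a\le j$ and $b\ge1$, the *$(a,b)$-contraction* of $c$ is

$$c'(w_1,\dots,w_b,u_1,\dots,u_{j-a})=c\big(\kappa_{a+b}[w_1,\dots,w_b],u_1,\dots,u_{j-a}\big). \tag{3.3}$$

Here $\kappa_{a+b}[w_1,\dots,w_b]\in(\mathbb R^d)^{\otimes a}$ is the cumulant of $\nu$ with $b$ of its indices contracted against the $w_i$.

**Definition 3.3.** A *cumulant network* is a formula built from the identity map by finitely many contractions, permutations of slots, and linear combinations with constant coefficients. The formula does not depend on $d$ or $\nu$.

**Theorem 3.4 (Universal generator).** *For all $K,\varepsilon>0$ there are $k$ and cumulant networks $c_1,\dots,c_k$, where $c_j$ has $j$ slots, such that for every $\nu\in\mathcal T(K)$ on $\mathbb R^d$ and $Z\sim\mathcal N(0,I_d)$,*

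$$W_2\Big(\mathrm{Law}\Big(\kappa_1+\sum_{j=1}^kc_j(\mathrm{He}_j(Z))\Big),\ \nu\Big)\le\varepsilon\sqrt d .$$

**Proof Overview.** The probability flow map of $\nu$ solves a linear transport equation. We project this equation onto polynomials of degree $k$, and show that the projection error per coordinate tends to zero uniformly in $d$. Integration by parts removes the unknown score from the projected equation. In the basis of Appell polynomials, its coefficients are sums of contractions (3.3), and its Gram operator has a dimension-free condition number. A Neumann series and finitely many Euler steps then solve it.

**Developing Intuition.** A Gaussian posterior is generated by $\kappa_1+\kappa_2^{1/2}Z$. A polynomial approximates the square root on $[0,K]$, and its degree does not depend on $d$. Theorem 3.4 extends this observation to all of $\mathcal T(K)$, including laws far from Gaussian.

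### 3.3 Evaluating the generator with a learned denoiser

**Theorem 3.5 (Evaluation).** *Let $c$ be a cumulant network with $j$ slots, or let $c=\kappa_1$ and $j=0$. For every $\eta>0$ there are a program $\mathcal A_c$ and a constant $B$, depending only on $c,K,M,\eta$, such that under the hypotheses of Theorem 3.2,*

$$\big\|\mathcal A_c(X_1,Z)-c(\mathrm{He}_j(Z))\big\|\le(\eta+B\mathcal E)\sqrt d .$$

*Here $Z$ is an independent standard Gaussian, and $c$ is formed from the cumulants of $\nu=\mathrm{Law}(X_0\mid X_1,\Theta)$.*

**Proof Overview.** By (2.2), a single cumulant can be read from finite differences in Gaussian directions. These queries follow the training distribution at a slightly higher noise level, where $\hat h$ is accurate.

The difficulty is composition. Formula (3.3) feeds one tensor into another, so the inputs cease to be Gaussian, and the training loss says nothing about such queries. Lipschitz continuity alone gives an error as large as the finite difference itself.

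We add the new input, scaled by a small $\lambda$, to a Gaussian input, and take a central difference. The remainder is odd in a Gaussian variable, so the Poincaré inequality bounds it by $O(\lambda\sqrt d)$. The linear term is an expectation over exactly Gaussian inputs, so the training loss controls it.

**Proof of Theorem 3.2.** Apply Theorem 3.4 with $\varepsilon/2$. Apply Theorem 3.5 to each of its $k+1$ terms, with $\eta=\varepsilon/(2k+2)$ and the same $Z$. Let $\mathcal A$ be the sum of these programs. This proves (3.1) with $\mathrm{Law}(X_0\mid X_1,\Theta)$ as the target.

Given $X_1$, the output is independent of $\Theta$. Convexity of $W_2^2$ therefore gives (3.1), and also (3.2) for $q=p_1$. For fixed internal randomness, a program is Lipschitz in its input, with a constant determined by its instructions and $M$. Coupling $q$ optimally with $p_1$ gives (3.2) in general. ∎

## 4 Consequences and Limits

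### 4.1 Learning from finitely many noisy samples

**Corollary 4.1.** *For all $K,M,\varepsilon>0$ there are $\delta>0$ and $n_0$, independent of $d$, such that the following holds under Assumption 3.1. Let $\mathcal H$ be a finite class of $M$-Lipschitz denoisers with $|\hat h(x,t)-x|\le M\sqrt d$, one of which has $\mathcal E^2\le\delta$. Minimize the empirical ambient objective over $\mathcal H$, using $n\ge n_0\log(2|\mathcal H|/\rho)$ samples of $p_1$. With probability at least $1-\rho$, a program depending only on $K,M,\varepsilon$, run with the minimizer, maps $p_1$ to within $W_2$ distance $\varepsilon\sqrt d$ of $p_0$.*

*Proof.* The loss of one data point, averaged over $t$ and the added noise, lies in $[0,(M+1)^2d]$. By Hoeffding's inequality and a union bound, $n_0=2(M+1)^4/\delta^2$ ensures that the minimizer has $\mathcal E^2\le2\delta$. Apply Theorem 3.2 with $\varepsilon/2$, and choose $\delta$ so that $B\sqrt{2\delta}\le\varepsilon/2$. ∎

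### 4.2 What cannot be improved

**Proposition 4.2.** *Consider any sampler that accesses $p_0$ only through $\hat h$ and its input, with any number of calls, and let $M\ge1/2$.*

*(a) If $\varepsilon<1/(2e)$, it cannot satisfy (3.2) for all $p_0$, with a constant label and with $B$ independent of $d$.*

*(b) If it satisfies (3.2) for all log-concave $p_0$, then $B\ge\exp(\gamma\varepsilon^{-2/3})$ for small $\varepsilon$, where $\gamma>0$ is absolute.*

Both parts use known examples: random codes (Wyner, 1975) and cosine perturbations of a Gaussian (Baliga, 2026). The proof is in Appendix A.4.

## 5 Discussion and Other Related Work

Several ingredients are known.

- The transport equation for the flow map underlies consistency models (Song et al., 2023). The Lipschitz bound for this map follows Kim and Milman (2012).
- Lemma A.3 rests on the monotonicity argument of Klartag and Putterman (2023). Heat-flow arguments for polynomial approximation appear in Baliga (2026) and in arXiv:2612.44755. We prove the version that we need.
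- The diagram formula for Appell polynomials is classical (Giraitis and Surgailis, 1986). Dimension-free cumulant bounds also play a role in work on the KLS conjecture (Bizeul et al., 2026).
- First-order finite differences in random directions are the basis of Monte Carlo SURE (Ramani et al., 2008).

To our knowledge, the new steps are the representation of a generator by dimension-free cumulant networks, and their evaluation from a denoiser that is accurate only on average. Consistency enters through (2.2) as a property of the true denoiser. It is never imposed on the network.

## 6 Conclusions, Limitations and Future Work

Under bounded posterior covariance at low noise, turning noisy samples into clean ones reduces to fitting a Lipschitz ambient denoiser. At fixed accuracy per coordinate, the overhead of this reduction does not grow with the dimension.

The proof chooses its step sizes recursively. We have not estimated the resulting number of calls, which is far too large for practical use, and we report no experiments. The guarantee is in normalized Wasserstein distance, and does not imply closeness in total variation. We treat only additive Gaussian noise of known variance. Finding short programs of the same form, and extending the reduction to linear corruptions, are natural next steps.

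## Appendix A. Theoretical Results

### A.1 Preliminaries

Let $h_\theta(x,t)=\mathbb E[X_0\mid X_t=x,\Theta=\theta]$.

**Lemma A.1.** $\displaystyle\int_1^2\Big(\frac{t-1}t\Big)^2\,\mathbb E|\hat h(X_t,t)-h_\Theta(X_t,t)|^2\,dt\le\mathcal E^2d.$

*Proof.* By orthogonality, $\mathbb E|\hat h-h_\Theta|^2=\mathbb E|\hat h-h|^2+\mathbb E|h-h_\Theta|^2$. The first term is handled by (2.1). The I-MMSE identity (Guo et al., 2005) states that

$$\frac d{dt}I(X_0;X_t)=-\frac{\mathbb E|X_0-h(X_t,t)|^2}{2t^2}.$$

Subtracting its version conditional on $\Theta$ gives $\int_1^2t^{-2}\,\mathbb E|h-h_\Theta|^2dt=2\mathcal I$. Finally, $(t-1)^2\le1$. ∎

**Appell tensors.** Fix $\nu\in\mathcal T(K)$. Let $Y_t$ be a Brownian motion started from $Y_0\sim\nu$, with law $\nu_t$ and score $s=\nabla\log\nu_t$. Tweedie's formula and (2.2) give

$$-\frac1tI\preceq\nabla s\preceq\beta(t)I,\qquad \beta(t)=\frac K{t^2}-\frac1t. \tag{A.1}$$

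Hence $\nu_t$ is strongly log-concave for $t\ge2K$, and $\nu_{2K}$ has Poincaré constant at most $4K$.

Let $\Lambda_t(\xi)=\log\mathbb Ee^{\xi\cdot Y_t}$, and define the Appell tensors $A^t_j(y)=\nabla_\xi^j e^{\xi\cdot y-\Lambda_t(\xi)}|_{\xi=0}$. For $j\ge1$ and symmetric $c$, the generating function gives

$$\begin{gathered}\mathbb EA_j^t(Y_t)=0,\qquad \nabla\langle c,A_j^t\rangle=j\langle c,A^t_{j-1}\rangle,\\ (\partial_t+\tfrac12\Delta)A_j^t=0,\qquad \mathbb EA_j^t(Y_0+\sqrt t\,z)=t^{j/2}\mathrm{He}_j(z).\end{gathered}\tag{A.2}$$

Expanding $\exp(\Lambda_t(\xi+\xi')-\Lambda_t(\xi)-\Lambda_t(\xi'))$ gives the diagram formula

$$\mathbb E\big[A_i^t(Y_t)\otimes A_j^t(Y_t)\big]=\sum_\pi\ \bigotimes_{E\in\pi}\kappa^t_{|E|}. \tag{A.3}$$

Here $\pi$ runs over the partitions of the $i+j$ indices in which every block meets both the first $i$ and the last $j$. The cumulants of $\nu_t$ are $\kappa_2^t=\kappa_2+tI$ and $\kappa_r^t=\kappa_r$ for $r\ge3$.

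A *flattening* of a tensor is the linear map obtained by dividing its indices into two nonempty groups.

**Lemma A.2.** *For $\nu\in\mathcal T(K)$ and $r\ge2$, every flattening of $\kappa_r$ has operator norm at most $C(r,K)$.*

*Proof.* Take $t=2K$. By (A.2) and $j$ applications of the Poincaré inequality,

$$\|\langle c,A_j^t(Y_t)\rangle\|\le j!\,(4K)^{j/2}|c|.$$

So the left side of (A.3), viewed as a map from the first $i$ indices to the last $j$, has norm at most $i!\,j!\,(4K)^{(i+j)/2}$. On the right side, the partition with one block gives the corresponding flattening of $\kappa^t_{i+j}$. Up to permutations, every other term is a tensor product of flattenings of lower cumulants. Induct on $i+j$. ∎

### A.2 Proof of Theorem 3.4

Cumulants of order at least two are translation invariant, so we may assume that $\nu$ is centered. Fix $0<\tau<T$, to be chosen at the end. Unless stated otherwise, the constants $C,\gamma>0$ in this subsection depend only on $K,\tau,T$.

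Write $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$ for the norm and inner product of $L^2(\nu_t)$. Let $\mathcal P_k$ be the polynomials of degree at most $k$, and let $\Pi_t^\perp$ be the projection onto their orthogonal complement. Define

$$\mathcal L=\Delta+s\cdot\nabla,\qquad \mathcal D_0=\partial_t-\tfrac12s\cdot\nabla,\qquad \mathcal D_1=\partial_t-\tfrac12\Delta-s\cdot\nabla .$$

All operators act on vector-valued functions coordinatewise. The heat equation and integration by parts give

$$\frac d{dt}\int F\,d\nu_t=\int\mathcal D_0F\,d\nu_t=\int\mathcal D_1F\,d\nu_t, \tag{A.4}$$

$$\langle\varphi,\mathcal Lf\rangle_t=-\langle\nabla\varphi,\nabla f\rangle_t,\qquad \|\mathcal Lf\|_t^2=\|\nabla^2f\|_t^2-\langle\nabla s\,\nabla f,\nabla f\rangle_t. \tag{A.5}$$

For $u\ge t$, let $P_{t,u}f(y)=\mathbb E[f(Y_t)\mid Y_u=y]$. As a function of $(y,u)$, it is annihilated by $\mathcal D_1$. The operator $P_{t,u}$ is a contraction from $L^2(\nu_t)$ to $L^2(\nu_u)$. Its adjoint is $Q_{u-t}$, where $Q_af(y)=\mathbb Ef(y+\sqrt aZ)$.

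We work with smooth functions whose derivatives grow at most polynomially, locally uniformly in time. This justifies the integrations by parts. By (2.2) and Lemma A.2, the spatial derivatives of $s$ of every positive order are bounded. Hence the probability flow preserves this class of functions, and so does $P_{t,u}$, which is the transition operator of the reverse SDE with drift $s$.

**Lemma A.3 (Noise erases what polynomials miss).** *If $t\in[\tau,T]$, $b\in(0,1]$ and $f\perp\mathcal P_k$ in $L^2(\nu_t)$, then $\|P_{t,t+b}f\|_{t+b}\le e^{-\gamma kb}\|f\|_t$.*

*Proof.* Let $f\ne0$ be scalar. Put $f_u=P_{t,u}f$, $H(u)=\|f_u\|_u^2$ and $D(u)=\|\nabla f_u\|_u^2$. Gaussian convolution is injective, so $H>0$. Since $Q_a$ preserves $\mathcal P_k$, we have $f_u\perp\mathcal P_k$ in $L^2(\nu_u)$.

By (A.4), (A.5) and (A.1), $H'=-D$ and

$$\begin{aligned}D'&=-\|\nabla^2f_u\|_u^2+2\langle\nabla s\,\nabla f_u,\nabla f_u\rangle_u\\&=-\|\mathcal Lf_u\|_u^2+\langle\nabla s\,\nabla f_u,\nabla f_u\rangle_u\ \le\ -\frac{D^2}H+\beta D .\end{aligned}$$

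Thus $(D/H)'\le\beta D/H$, so $ue^{K/u}D(u)/H(u)$ is nonincreasing.

Next, $H(u)=O(u^{-k-1})$ as $u\to\infty$, with a constant that may depend on $f$ and $k$. To see this, put $t_1=\max(t,2K)$ and $\psi=Q_{u-t_1}f_u$. Choose $\varphi\in\mathcal P_k$ so that all derivatives of $\psi-\varphi$ of orders $0,\dots,k$ have mean zero under $\nu_{t_1}$. Apply the Poincaré inequality $k+1$ times, followed by Bessel's inequality for Hermite polynomials:

$$H(u)=\langle f_{t_1},\psi-\varphi\rangle_{t_1}\le O(1)\,\|\nabla^{k+1}\psi\|_{t_1}\le O(1)\,(u-t_1)^{-(k+1)/2}H(u)^{1/2}.$$

Suppose that $ue^{K/u}D/H$ took a value $m<k+1$. From then on we would have $-(\log H)'\le m/u$, which contradicts this decay. Hence $-(\log H)'\ge(k+1)/(ue^{K/u})$ for all $u\ge t$. Integrate over $[t,t+b]$. ∎

Let $g_t$ be the map that follows the probability flow $\dot y=-\frac12s(y,t)$ from time $t$ back to time $\tau$. Then $g_\tau(y)=y$, $\mathcal D_0g=0$, and $g_t(Y_t)\sim\nu_\tau$. By (A.1) and Grönwall's inequality,

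$$\operatorname{Lip}(g_T)^2\le\exp\int_\tau^T\beta(t)\,dt\le\frac{\tau e^{K/\tau}}T. \tag{A.6}$$

**Lemma A.4.** *For $t\in[\tau,T]$, we have $\|\Pi_t^\perp g_t\|_t\le Ck^{-3/2}\sqrt d$.*

*Proof.* Put $\|f\|_{j,t}=\sum_{i=0}^j\|\nabla^if\|_t$, and consider $j\le4$ and times in $[\tau,T+1]$. Each Leibniz term of the commutator $[\nabla^j,s\cdot\nabla]f$ contracts one index of a derivative of $s$ with one index of a derivative of $f$. Lemma A.2 therefore gives the pointwise bound

$$\big|[\nabla^j,s\cdot\nabla]f\big|\le C\sum_{i=1}^j|\nabla^if|. \tag{A.7}$$

This has two consequences.

First, suppose that $\mathcal Df=0$, where $\mathcal D$ is $\mathcal D_0$ or $\mathcal D_1$. Then

$$\mathcal D|\nabla^jf|^2\le2\langle\nabla^jf,\mathcal D\nabla^jf\rangle\le C\sum_{i\le j}|\nabla^if|^2 .$$

By (A.4) and Grönwall's inequality, $\|f_u\|_{j,u}\le C\|f_t\|_{j,t}$ for $u\ge t$. In particular, $\|g_t\|_{4,t}\le C\sqrt d$.

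Second, (A.5) applied to $\nabla^jf$, together with (A.7), gives $\|\mathcal Lf\|_{j,t}\le C\|f\|_{j+2,t}$ for $j\le2$.

Now let $R_b=Q_bP_{t,t+b}$ for $b\le1$. This operator is self-adjoint on $L^2(\nu_t)$, and $0\preceq R_b\preceq I$. Differentiating in $b$ gives

$$R_bf-f=\int_0^bQ_a\,\mathcal L\,P_{t,t+a}f\,da,$$

where $\mathcal L$ is taken at time $t+a$. Since $Q_a$ is a contraction that commutes with derivatives, we obtain $\|(I-R_b)f\|_{j,t}\le Cb\|f\|_{j+2,t}$ for $j\le2$. Applying this twice yields

$$\|(I-R_b)^2g_t\|_t\le Cb^2\sqrt d .$$

Put $r=\Pi_t^\perp g_t$, and write $g_t=(I-R_b)^2g_t+R_b(2I-R_b)g_t$. By Lemma A.3,

$$\begin{aligned}\|r\|_t^2=\langle r,g_t\rangle_t&\le Cb^2\sqrt d\,\|r\|_t+2\|P_{t,t+b}r\|_{t+b}\,\|g_t\|_t\\&\le C\big(b^2+e^{-\gamma kb}\big)\sqrt d\,\|r\|_t .\end{aligned}$$

Take $b=k^{-3/4}$. ∎

**The projected equation.** Conditioning on $Y_0$ and expanding in Hermite polynomials shows that $\|\nabla\varphi\|_t^2\le(k/t)\|\varphi\|_t^2$ for $\varphi\in\mathcal P_k$. With (A.1) and (A.5), this gives

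$$\|\mathcal L\varphi\|_t^2\le\frac{k(k-1)+k}{t^2}\|\varphi\|_t^2=\frac{k^2}{t^2}\|\varphi\|_t^2. \tag{A.8}$$

Let $\mathcal F$ be the Euclidean space of sequences $c=(c_1,\dots,c_k)$ of symmetric tensors of orders $1,\dots,k$. The map $\iota_tc=\sum_j\langle c_j,A_j^t\rangle$ is a bijection from $\mathcal F$ onto the elements of $\mathcal P_k$ with mean zero under $\nu_t$. Its inverse is $c_j=\mathbb E\nabla^j\varphi(Y_t)/j!$. Define operators on $\mathcal F$ by

$$\langle c,G_tc'\rangle=\langle\iota_tc,\iota_tc'\rangle_t,\qquad\langle c,S_tc'\rangle=\langle\nabla\iota_tc,\nabla\iota_tc'\rangle_t .$$

They have three properties.

1. **They map symmetric cumulant networks to cumulant networks.** In (A.3), each block has $a\ge1$ old indices and $b\ge1$ new ones, so it acts as an $(a,b)$-contraction. A block of size two also contributes $t$ times the identity. By (A.2), $S_t$ has the same form, with one additional identity block, a numerical factor and a symmetrization.
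2. **They are bounded uniformly in $d$ and $\nu$.** By Lemma A.2, they are polynomials in $t$ whose coefficients have operator norm at most $C(k,K)$.
3. **$G_t$ is uniformly invertible on $[\tau,T]$.** Indeed, $|c_j|\le\|\nabla^j\iota_tc\|_t\le(k/t)^{j/2}\|\iota_tc\|_t$.

Let $c(t)\in\mathbb R^d\otimes\mathcal F$ solve

$$G_t\dot c=-\tfrac12S_tc,\qquad c(\tau)=(\mathrm{Id},0,\dots,0), \tag{A.9}$$

and put $\hat g_t=\iota_tc(t)$. Since $\nu$ is centered, $\hat g_\tau=g_\tau$.

**Lemma A.5.** $\|g_T-\hat g_T\|_T^2\le Ck^{-1/2}d$.

*Proof.* By (A.2), $(\partial_t+\frac12\Delta)\hat g=\iota_t\dot c$. By (A.5) and (A.9), this is the orthogonal projection of $\frac12\mathcal L\hat g$ onto $\mathcal P_k$. Since $\mathcal D_0=\partial_t+\frac12\Delta-\frac12\mathcal L$, we get

$$\mathcal D_0\hat g=-\tfrac12\Pi_t^\perp\mathcal L\hat g .$$

By (A.4), $\|\hat g_t\|_t^2$ is constant, and hence at most $(K+\tau)d$. Using (A.4) again, followed by Lemma A.4 and (A.8),

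$$\frac d{dt}\|g_t-\hat g_t\|_t^2=\langle\Pi_t^\perp g_t,\mathcal L\hat g_t\rangle_t\le Ck^{-3/2}\sqrt d\cdot\frac kt\sqrt{(K+\tau)d}.$$

Integrate over $[\tau,T]$. ∎

**Completing the proof.** Write $Y_T=Y_0+\sqrt TZ$. By (A.2),

$$\Gamma(Z):=\mathbb E[\hat g_T(Y_T)\mid Z]=\sum_{j=1}^kT^{j/2}\,c_j(T)(\mathrm{He}_j(Z)).$$

The total conditional variance of $g_T(Y_T)$ given $Z$ is at most $\operatorname{Lip}(g_T)^2Kd$. Also, $g_T(Y_T)\sim\nu_\tau$ and $W_2(\nu_\tau,\nu)\le\sqrt{\tau d}$. Lemma A.5 and (A.6) now give

$$\frac{W_2(\mathrm{Law}(\Gamma(Z)),\nu)}{\sqrt d}\le\sqrt\tau+\Big(\frac{K\tau e^{K/\tau}}T\Big)^{1/2}+Ck^{-1/4}.$$

Choose $\tau$, then $T$, then $k$, so that each term is at most $\varepsilon/4$.

It remains to replace $c(T)$ by cumulant networks. By properties 2 and 3, $G_t^{-1}S_t$ is bounded and Lipschitz in $t$, uniformly in $d$ and $\nu$. So Euler's method for (A.9) converges uniformly in operator norm. For a fixed $m\ge\sup\|G_t\|_{\rm op}$, the series

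$$G_t^{-1}=m^{-1}\sum_{i\ge0}(I-G_t/m)^i$$

also converges uniformly. By property 1, finitely many Euler steps with a truncated series produce cumulant networks. Since $|c(\tau)|=\sqrt d$, these approximate $c(T)$ to within any prescribed multiple of $\sqrt d$.

Finally, $\|c(\mathrm{He}_j(Z))\|\le\sqrt{j!}\,|c|$ for every tensor $c$ with $j$ slots. The replacement can therefore be made to change $\Gamma(Z)$ by at most $\varepsilon\sqrt d/4$ in $L^2$. ∎

### A.3 Proof of Theorem 3.5

It is convenient to allow exact Gaussian averages at first. A **circuit** is a map $(\mathbb R^d)^r\to\mathbb R^d$ built from its inputs and the maps $\hat h(\cdot,t)$ by finitely many linear combinations, substitutions, and averages of one input over a standard Gaussian. As with programs, its bounded coefficients and its noise levels may depend on $U$. Every circuit has a Lipschitz constant that depends only on its description and $M$.

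**Lemma A.6 (Simulation).** *For every circuit and every $\eta>0$, there is a program, depending only on the circuit, $M$ and $\eta$, whose $L^2$ error is at most $\eta\sqrt d$ at every input and every value of $U$.*

*Proof.* Induct on the description. Linear combinations are immediate. For a substitution $\Phi(V)$, let $\tilde\Phi$ and $\tilde V$ be programs with independent Gaussian draws, and write

$$\tilde\Phi(\tilde V)-\Phi(V)=[\tilde\Phi(\tilde V)-\Phi(\tilde V)]+[\Phi(\tilde V)-\Phi(V)].$$

The first term is small because the induction hypothesis is uniform in the input. The second is small because $\Phi$ is Lipschitz.

Replace a Gaussian average by an average of $n$ independent evaluations. An $L$-Lipschitz map into $\mathbb R^d$ has $|\nabla\Phi|^2\le L^2d$. By the Gaussian Poincaré inequality, the replacement costs at most $L\sqrt{d/n}$. ∎

From now on, cumulants are those of $\nu=\mathrm{Law}(X_0\mid X_1,\Theta)$, and $L^2$ norms include the expectation over $(X_1,\Theta,U)$. Call a formula $c$ with $j$ slots **accessible** if for every $\eta>0$ there are a circuit $\Phi$ and a constant $B$, depending only on $c,K,M,\eta$, such that

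$$\|\Phi(X_1;w_1,\dots,w_j)-c(w_1,\dots,w_j)\|\le(\eta+B\mathcal E)\sqrt d \tag{A.10}$$

for independent standard Gaussians $w_i$. The identity map is accessible. Accessibility is preserved by linear combinations and by permutations of slots.

**Lemma A.7 (Cumulants).** *For every $j\ge0$, $\kappa_{j+1}$ is accessible. For $j\ge1$ the circuit can be taken odd in each $w_i$.*

*Proof.* In this proof $h$ stands for $h_\Theta$, and $C$ depends only on $j$ and $K$. We first show that

$$\big\|\nabla^jh(X_{1+a},1+a)-\nabla^jh(X_1,1)\big\|\le C\sqrt{ad},\qquad 0<a\le1. \tag{A.11}$$

For $t\in[1,2]$ and $1\le i\le j+2$, all flattenings of $\nabla^ih$ are bounded by $C$, by (2.2) and Lemma A.2. It follows that $|\nabla^ih|\le C\sqrt d$, and that $\nabla^jh$ is $C$-Lipschitz in $x$. The identity matrix has Euclidean norm $\sqrt d$, so also $|\Delta h|+|\Delta\nabla^jh|\le C\sqrt d$.

The equation in (2.2) and Grönwall's inequality give $|h(x,t)-x|\le C(\sqrt d+|h(x,1)-x|)$ on $[1,2]$. Differentiating the same equation $j$ times in $x$ then gives

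$$|\partial_t\nabla^jh(x,t)|\le C\big(\sqrt d+|h(x,1)-x|\big).$$

By Jensen's inequality, $\|h(X_1,1)-X_1\|\le\sqrt d$. Changing first the time and then the point proves (A.11).

Now fix $\alpha\in(0,1/2]$ and put $a=\alpha U$. Lemma A.1 gives

$$\|\hat h(X_{1+a},1+a)-h(X_{1+a},1+a)\|^2\le4\alpha^{-3}\mathcal E^2d. \tag{A.12}$$

For $j=0$, take $\Phi(x)=\mathbb E_g\hat h(x+\sqrt a\,g,1+a)$. Then (A.10) follows from (A.11) and (A.12) when $\alpha$ is small.

For $j\ge1$, put $\lambda=\sqrt{a/j}$ and

$$\Phi(x;w)=(2\lambda)^{-j}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j\ \hat h\Big(x+\lambda\sum_i\sigma_iw_i,\ 1+a\Big).$$

At $x=X_1$, each query point has the same joint law with $(X_1,\Theta,U)$ as $X_{1+a}$. By (A.12), replacing $\hat h$ with $h$ changes $\Phi$ by at most $B\mathcal E\sqrt d$, where $B=B(\alpha,j)$.

After this replacement, let $F=\Phi-\kappa_{j+1}(w_1,\dots,w_j)$. It is odd in each $w_i$. Applying the Gaussian Poincaré inequality in each variable in turn gives

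$$\|F\|\le\|\nabla_{w_1}\cdots\nabla_{w_j}F\| .$$

This mixed derivative is the average over $\sigma$ of

$$\nabla^jh\Big(X_1+\lambda\sum_i\sigma_iw_i,\,1+a\Big)-\nabla^jh(X_1,1).$$

By (A.11), $\|F\|\le C\sqrt{2\alpha d}$. Choose $\alpha$ small. ∎

**Lemma A.8 (Composition).** *If $c$ is accessible, then so is its $(a,b)$-contraction $c'$.*

*Proof.* We omit the argument $X_1$. Write $\kappa=\kappa_{a+b}$, and let $C$ bound its flattenings. Let $g=(g_1,\dots,g_a)$, $w=(w_1,\dots,w_b)$ and $u=(u_1,\dots,u_{j-a})$ be independent standard Gaussians.

Take a circuit $\Phi(g,u)$ for $c$, with parameters $(\eta_1,B_1)$ in (A.10) and Lipschitz constant $L$. By Lemma A.7, take a circuit $V(g_2,\dots,g_a,w)$ for the vector

$$v=\kappa[g_2,\dots,g_a,w],$$

with parameters $(\eta_2,B_2)$ and Lipschitz constant $L'$. We may assume that $V$ is odd in $w_1$. Define

$$\Psi(y)=\mathbb E_{g_1}\Phi(g_1+y,g_2,\dots,g_a,u),\qquad \Phi'(w,u)=\mathbb E_{g_2,\dots,g_a}\frac{\Psi(\lambda V)-\Psi(-\lambda V)}{2\lambda}.$$

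Then $\Phi'$ is a circuit. We compare it with $c'$ in three steps.

*Step 1: linearization.* Gaussian integration by parts gives $\nabla\Psi(y)=\mathbb E_{g_1}[\Phi(g_1+y,\dots)\,g_1^\top]$. By Bessel's inequality,

$$|\nabla\Psi(y)-\nabla\Psi(0)|\le L|y| .$$

The norm on the left is the Hilbert–Schmidt norm, and no factor of $d$ appears. The remainder

$$D=\frac{\Psi(\lambda V)-\Psi(-\lambda V)}{2\lambda}-\nabla\Psi(0)V$$

is odd in $w_1$, because $V$ is odd and $\Psi$ does not involve $w_1$. Its derivative is

$$\nabla_{w_1}D=\Big(\tfrac12\nabla\Psi(\lambda V)+\tfrac12\nabla\Psi(-\lambda V)-\nabla\Psi(0)\Big)\nabla_{w_1}V,$$

which has norm at most $\lambda LL'|V|$. Oddness also gives $|V|\le L'|w_1|$. The Poincaré inequality in $w_1$ yields

$$\|D\|\le\lambda LL'^2\sqrt d .$$

*Step 2: replacing $V$ by $v$.* Since $\|\nabla\Psi(0)\|_{\rm op}\le L$,

$$\|\nabla\Psi(0)(V-v)\|\le L(\eta_2+B_2\mathcal E)\sqrt d .$$

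*Step 3: replacing $\Phi$ by $c$.* Define the linear map $\widehat\Phi(u):(\mathbb R^d)^{\otimes a}\to\mathbb R^d$ by

$$\widehat\Phi(u)=\mathbb E_g\big[\Phi(g,u)\,(g_1\otimes\cdots\otimes g_a)^\top\big].$$

Then

$$\mathbb E_{g_2,\dots,g_a}[\nabla\Psi(0)v]=\mathbb E_g\big[\Phi(g,u)\,\langle g_1\otimes\cdots\otimes g_a,\kappa[w]\rangle\big]=\widehat\Phi(u)\,\kappa[w].$$

With $c$ in place of $\Phi$, this expression equals $c'(w,u)$. The tensor $w_1\otimes\cdots\otimes w_b$ has identity covariance. Lemma A.2 and Bessel's inequality therefore give

$$\mathbb E_w\big|\widehat\Phi(u)\kappa[w]-c'(w,u)\big|^2\le C^2\,|\widehat\Phi(u)-c(\cdot,u)|^2\le C^2\,\mathbb E_g|\Phi(g,u)-c(g,u)|^2 .$$

Combining the three steps with Jensen's inequality,

$$\frac{\|\Phi'-c'\|}{\sqrt d}\le C\eta_1+L\eta_2+\lambda LL'^2+(CB_1+LB_2)\,\mathcal E .$$

Choose $\eta_1$ first, which fixes $L$. Then choose $\eta_2$, which fixes $L'$. Then choose $\lambda$. Each of the first three terms can be made at most $\eta/3$, and no choice depends on $d$, $p_0$ or $\hat h$. ∎

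**Completing the proof.** By induction on its formula, every cumulant network $c$ is accessible. It remains to pass from independent Gaussians to a single one. For $j\ge1$, draw independent standard Gaussians $g_1,\dots,g_j$ with average $\bar g$, and set

$$w_i=Z/\sqrt j+g_i-\bar g .$$

The $w_i$ are independent standard Gaussians. With $\xi=\sum_i\xi_i/\sqrt j$,

$$\mathbb E\Big[\prod_ie^{\xi_i\cdot w_i-|\xi_i|^2/2}\ \Big|\ Z\Big]=e^{\xi\cdot Z-|\xi|^2/2}.$$

Taking the part that is linear in each $\xi_i$ gives

$$c(\mathrm{He}_j(Z))=j^{j/2}\,\mathbb E[c(w_1,\dots,w_j)\mid Z].$$

The same average of $\Phi$ is a circuit. By Jensen's inequality, its error is at most $j^{j/2}$ times that in (A.10). The case $c=\kappa_1$ is covered directly by Lemma A.7. Lemma A.6 converts these circuits into programs. ∎

### A.4 Proof of Proposition 4.2

Fix $\hat h(x,t)=x/(1+t)$ and $q=\mathcal N(0,2I)$. Both are exact for $p_0=\mathcal N(0,I)$. For another law $p_0'$, put $\delta=\mathrm{KL}(p_1'\,\|\,q)$.

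Along the heat flow, relative entropy decreases at half the relative Fisher information. By (2.1) and Tweedie's formula, the excess ambient loss of $\hat h$ under $p_0'$ is therefore at most $2\delta$. Talagrand's Gaussian transport inequality gives $W_2^2(q,p_1')\le4\delta$.

The sampler has the same output law in the two instances. If (3.2) holds for both, then

$$W_2(p_0',\mathcal N(0,I))\le2\varepsilon\sqrt d+4B\sqrt\delta. \tag{A.13}$$

(a) Let $p_0'$ be uniform on $n=\lfloor e^d\rfloor$ independent standard Gaussian points. The Gaussian rate–distortion bound gives $W_2(p_0',\mathcal N(0,I))\ge\sqrt d/e$ for every choice of the points.

Let $r(x,y)$ be the density of $\mathcal N(x,I)$ with respect to $q$, and let $X,Z$ be independent standard Gaussians. By symmetry and Jensen's inequality, for $0<\lambda\le1$,

$$\mathbb E\delta\le\mathbb E\log\Big(1+\frac{r(X,X+Z)}n\Big)\le\lambda^{-1}n^{-\lambda}\,\mathbb E\,r(X,X+Z)^\lambda .$$

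The variable $\log r(X,X+Z)$ is a sum of $d$ independent, identically distributed terms. Each has mean $\frac12\log2<1$ and a finite exponential moment near zero. For a small fixed $\lambda$, the right side therefore tends to zero as $d\to\infty$. This contradicts (A.13) when $\varepsilon<1/(2e)$.

(b) Let $p_0'$ have independent coordinates with density proportional to

$$e^{-x^2/2}\Big(1+\frac{\cos(\sqrt m\,x)}{2m+1}\Big).$$

Baliga (2026, Proposition 3) shows that for $m\ge1$ this law is strongly log-concave, and that $W_2^2(p_0',\mathcal N(0,I))$ is of order $d/m^3$, with absolute constants.

For a scalar standard Gaussian $X_0$,

$$\mathbb E[\cos(\sqrt mX_0)\mid X_1=x]=e^{-m/4}\cos(\sqrt m\,x/2).$$

So the density of each noisy coordinate relative to $\mathcal N(0,2)$ is $1+O(e^{-m/4})$, uniformly in $x$. Hence $\delta=O(de^{-m/2})$. Substituting into (A.13), with $m$ a small constant times $\varepsilon^{-2/3}$, gives $B\ge\exp(\gamma\varepsilon^{-2/3})$ for small $\varepsilon$. ∎
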